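# The expected number of pivots of a regularized Self-Dual method on sign-invariant linear programs is linear up to a logarithmic condition factor

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider linear programs with $d$ non-negative variables and $m$ constraints in which each of the $n=m+d$ inequalities is reversed independently with probability $1/2$. The best published bound for a complete pivoting method in this model is quadratic in $\mu=\min(m,d)$. We replace the fixed perturbation of the Self-Dual method by a quadratic regularization. The resulting randomized method needs at most $n(3+\bar\ell/2\pi)$ principal pivots on average, where $\bar\ell$ is at most the mean logarithm of the condition numbers of the submatrices of the constraint matrix. For totally unimodular matrices this is $O(n\log n)$.

For data in general position, a variant needs $O(\mu\log\mu)$ pivots if the matrix entries are independent with bounded densities and second moments. If $\max(m,d)\ge 50\mu\ln 3\mu$, it needs $O(\mu\log^2\mu)$ pivots for all data in general position, after a sign-independent scaling and change of basis. The intermediate solutions need not be vertices, and the ratio test is not linear. We also show that Dantzig's original Self-Dual method can need exponentially many pivots on average in the same model.

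## Introduction

The number of pivots observed in solving linear programs grows roughly linearly with the dimensions. Adler [1] and Haimovich [14] obtained a bound of this order. They fixed arbitrary data in general position and chose the directions of the inequalities at random. A non-empty parametric path

$$\max\ (c+\theta c')^Tx\qquad\text{s.t. } Ax\le b+\theta b',\quad x\ge0$$

then has at most $\mu+1$ bases on average.

This does not bound the work of solving a linear program, since a first basis on the path must be found. The Self-Dual method of Dantzig [8] provides one by taking $b'>0$ and $c'<0$, but that choice destroys the symmetry behind the count. Adler expected the method to need a linear or polynomial number of pivots nevertheless, and left this as his first open problem.

Adler and Megiddo [3], Todd [19], and Adler, Karp and Shamir [2] proved the bound $O(\mu^2)$ for lexicographic perturbations. Adler and Megiddo also showed that their method does take order $\mu^2$ pivots when the data are independent, identically distributed, continuous and symmetric. We know of no published improvement for a complete pivoting method, even for Gaussian data. For Dantzig's perturbation and spherically symmetric data, Megiddo [17], improving on Smale [18], gave a bound depending only on $\mu$, but not a polynomial one. Smoothed analysis needs no random signs, and gives $O(\delta^{-1/2}d^{11/4}\log^{7/4}n)$ pivots for small noise of size $\delta$ [5].

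We restore the symmetry by letting the solution supply its own perturbation: $b'=y$ and $c'=-x$, where $(x,y)$ is the current optimal primal-dual pair. This choice commutes with reversing inequalities, and the problem is still trivial at $\theta=\infty$. The basic variables become rational functions of $\theta$ of high degree. Their poles lie on the imaginary axis, however, and for a random right hand side they change sign only a few times for $\theta>0$.

For a matrix $B$ with non-zero singular values $s_1\ge\dots\ge s_r$, put

$$\ell(B)=\sum_{k=1}^{r-1}\min\{8,\ \ln(s_k/s_{k+1})\},$$

with $\ell(B)=0$ if $r\le1$. Thus $\ell(B)\le\ln(s_1/s_r)$ and $\ell(B)\le 8r$. Let $\bar\ell(A)$ be the mean of $\ell$ over the $2^n$ submatrices of $A$. Our main result is that, for all data, the expected number of pivots is at most

$$n\left(3+\frac{\bar\ell(A)}{2\pi}\right).$$

This gives the following bounds. Those stated in $\mu$ alone are for a variant of the method and assume data in general position.

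| Constraint matrix | Expected pivots |
|---|---|
| integer, subdeterminants at most $\Delta$ in absolute value | $n(3+\pi^{-1}\ln n\Delta)$ |
| independent entries, densities $\le\phi$, second moments $\le1$ | $O(\mu\log\mu\phi)$ |
| standard Gaussian, $m/d$ bounded away from 1 | $O(\mu)$ |
| arbitrary, $\max(m,d)\ge50\mu\ln3\mu$, after scaling and a change of basis | $O(\mu\log^2\mu)$ |
| integer, entries at most $H$ in absolute value | $n(3+\sqrt{\mu\ln nH})$ |
| arbitrary | $O(\mu^2)$ |

The first line allows degenerate problems with network, transportation or assignment matrices. The second includes any bounded matrix with a little independent noise added, and depends only logarithmically on the size of the noise.

Our pivots are principal pivots in a regularized primal-dual tableau. Each exchanges one variable with its complement, whereas a Simplex pivot exchanges two such pairs. The method does not move along edges of the feasible set. Some departure from Dantzig's method is necessary: we prove that its average can be exponential, so Adler's expectation fails in his model.

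Several ingredients are known. The count by sign vectors is that of [1, 14]. The regularization is classical [7, section 5.6]. Zeros of Gaussian functions are counted as in Kac [15] and Edelman and Kostlan [11]. Random auxiliary vectors appear in the shadow methods of [5, 16]. Dedieu, Malajovich and Shub [10] combined random signs with integral geometry to study the central path.

Section 1 describes the model and the method, and section 2 shows that the method is correct. Section 3 proves the main result, and section 4 removes the larger dimension from it. Section 5 bounds the work per pivot. Section 6 gives the exponential lower bound, and section 7 lists what remains open.

## Notation

$A_{RJ}$ is the submatrix with rows $R$ and columns $J$, and $e$ is a vector of ones. We write $|\cdot|$ for Euclidean norm or cardinality, and $\|\cdot\|$ for the spectral norm. Inside $O(\cdot)$, $\log t$ stands for $\ln(2+t)$. Proofs end with ⊠.

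## 1. The Model and the Method

**The model.** Fix *base data* $\hat A\in\mathbb R^{m\times d}$, $\hat b\in\mathbb R^m$, $\hat c\in\mathbb R^d$. Choose $\sigma\in\{-1,1\}^n$ uniformly and put

$$A_{ij}=\sigma_{d+i}\sigma_j\hat A_{ij},\qquad b_i=\sigma_{d+i}\hat b_i,\qquad c_j=\sigma_j\hat c_j .$$

This gives an *occurrence* of the pair

$$P:\ \max c^Tx,\ \ Ax\le b,\ x\ge0;\qquad\qquad D:\ \min b^Ty,\ \ A^Ty\ge c,\ y\ge0 .$$

The base data may themselves be random and independent of $\sigma$, so every sign-invariant distribution is included.

The data are *full*, or in general position, if all square submatrices of $(\hat A,\hat b)$ and of $(\hat A^T,\hat c)$ are non-singular. This is equivalent to the assumption in [1]. We use it only where stated.

**The regularized problem.** Let

$$z=\begin{pmatrix}x\\y\end{pmatrix},\qquad M=\begin{pmatrix}0&A^T\\-A&0\end{pmatrix},\qquad q=\begin{pmatrix}-c\\b\end{pmatrix}.$$

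For $\theta\ge0$ and $p\in\mathbb R^n$, consider

$$L(\theta,p):\qquad w=(M+\theta I)z+p,\quad w\ge0,\quad z\ge0,\quad w^Tz=0 .$$

The solutions of $L(0,q)$ are the optimal pairs of $P$ and $D$. A solution $(x,y)$ of $L(\theta,q)$ is an optimal pair for the right hand side $b+\theta y$ and the objective $c-\theta x$.

A *basis* is a set $S\subset\{1,\dots,n\}$. It consists of a set $J$ of columns and a set $R$ of rows, not necessarily of equal size. Its basic solution has $w_i=0$ for $i\in S$ and $z_i=0$ for $i\notin S$. Since $M$ is skew-symmetric, this solution exists for every $\theta>0$. The vector of basic values $v=v^S(\theta,p)=z+w$ is

$$v_S=-(M_{SS}+\theta I)^{-1}p_S,\qquad v_i=p_i+M_{iS}v_S\quad(i\notin S).\tag{1.1}$$

The map $p\mapsto v$ is linear and invertible. The basis is *feasible* if $v\ge0$, and *strictly feasible* if $v>0$. A *pivot* replaces $S$ by $S\triangle\{i\}$.

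**The method.**

*Step 0.* Draw a standard Gaussian vector $g\in\mathbb R^n$. Pivot from the empty basis to $\{i:g_i<0\}$. By (1.1), this basis is feasible for $L(\theta,g)$ when $\theta$ is large.

*Step 1.* Keep $p=g$ and decrease $\theta$ from $\infty$ towards $0$. Whenever a basic value is about to turn negative, pivot on its index.

*Step 2.* Keep $\theta$ at an infinitesimal $\varepsilon>0$. Put $p=(1-\lambda)g+\lambda q$ and increase $\lambda$ from $0$ to $1$, pivoting by the same rule.

As in lexicographic methods, $\varepsilon$ is symbolic: the sign of a rational function of $\varepsilon$ is its sign at all sufficiently small positive values. We denote by $N$ the total number of pivots in the three steps.

## 2. Preliminary Results

We use three known theorems.

**Theorem 2.1** ([7, Theorem 3.1.6]). A linear complementarity problem with a positive definite, not necessarily symmetric, matrix has exactly one solution. In particular this holds for $L(\theta,p)$ when $\theta>0$.

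For a smooth curve $u$ avoiding the origin, let $\operatorname{len}(u)$ be the length of the spherical curve $u/|u|$.

**Theorem 2.2** ([11, 15]). If $g$ is standard Gaussian, the expected number of sign changes of $\theta\mapsto u(\theta)^Tg$ is at most $\operatorname{len}(u)/\pi$.

Indeed, the signs at two points differ with probability $1/\pi$ times the angle between the two vectors. One sums this over successively finer partitions.

**Theorem 2.3** (Adler–Berenguer, see [1, section 2]). For full data, at least one of $P$ and $D$ is feasible, and

$$\Pr[P\text{ is feasible}]=2^{-n}\sum_{i=0}^d\binom ni .$$

We now check that the method solves the problem.

**Lemma 2.1.** With probability 1 the following hold in Step 1, and in Step 2 for $\lambda<1$. Each coordinate of each $v^S$ has finitely many zeros, and no two coordinates of the same $v^S$ vanish together. The method is finite, and its last basis is feasible for $L(\theta,q)$ for all small $\theta>0$.

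*Proof:* Each $v_i^S(\theta,g)$ is rational in $\theta$ and is almost surely non-zero at $\theta=1$. For $i\ne j$ and fixed $\theta$, the equations $v_i^S=v_j^S=0$ confine $g$ to a subspace of dimension $n-2$. As $\theta$ varies, these subspaces sweep out a smooth image of an $(n-1)$-dimensional manifold, which is a null set.

In Step 2, a coordinate with $v_i^S(\theta,q)\equiv0$ has no zero for $\lambda<1$. Two other coordinates can vanish together only if

$$v_i^S(\theta,g)\,v_j^S(\theta,q)-v_j^S(\theta,g)\,v_i^S(\theta,q)=0 .$$

At a value of $\theta$ with $v_i^S(\theta,q)\neq0$, the left side is a non-zero linear form in $g$. So it is almost surely a non-zero rational function of $\theta$, and has no zero for small $\theta>0$. The decisions of Step 2 are signs of finitely many rational functions, so they are the same for all small $\theta$.

Suppose a feasible basis $S$ has exactly one zero value, at $i$. By uniqueness of the solution, only $S$ and $S\triangle\{i\}$ can be feasible there, and by continuity the same holds nearby. If $S$ becomes infeasible, existence of a solution makes $S\triangle\{i\}$ feasible. Thus every pivot of Steps 1 and 2 preserves feasibility. Feasibility at $\lambda=1$ follows by continuity. ⊠

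**Lemma 2.2.** Let $z(\theta)$ be the basic solution of the last basis for $p=q$. Then $z^*=(x^*,y^*)=\lim_{\theta\to0}\theta z(\theta)$ exists, and:

(i) $P$ is infeasible if and only if $y^*\ne0$, in which case $y^*$ is a Farkas certificate;

(ii) $D$ is infeasible if and only if $x^*\ne0$, in which case $x^*$ is a Farkas certificate;

(iii) if $z^*=0$, then $z(\theta)$ converges to an optimal pair.

*Proof:* Let $\Pi$ be the orthogonal projection onto $\ker M_{SS}=\ker A_{RJ}\oplus\ker A_{RJ}^T$. By (1.1), $z(\theta)=z^*/\theta+z^0+O(\theta)$ with $z^*_S=-\Pi q_S$. Hence

$$c^Tx^*=|x^*|^2,\qquad b^Ty^*=-|y^*|^2 .$$

Multiplying $z\ge0$ and $w\ge0$ by $\theta$ and passing to the limit gives $z^*\ge0$, $A^Ty^*\ge0$ and $Ax^*\le0$. So a non-zero $y^*$ or $x^*$ is a certificate.

If $y^*=0$, then $b+\theta y(\theta)\to b$. These vectors lie in the closed cone $\{Ax+s:x,s\ge0\}$, so $P$ is feasible. The argument for $D$ is the same. If $z^*=0$, then $z^0$ solves $L(0,q)$. ⊠

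## 3. The Expected Number of Pivots

Let $\Gamma=\operatorname{diag}(\sigma)$, and let hats denote quantities formed from the base data. Then $M+\theta I=\Gamma(\hat M+\theta I)\Gamma$ and $q=\Gamma\hat q$. Consequently

$$v^S(\theta,\Gamma p)=\Gamma\,\hat v^S(\theta,p).\tag{3.1}$$

The vector $\hat g=\Gamma g$ is standard Gaussian and independent of $\sigma$. Once it is fixed, all occurrences follow the same curve of parameters $(\theta,\hat p)$, where $\hat p=\Gamma p$. One value of $\varepsilon$ serves for all of them.

**Lemma 3.1.** For almost every $\hat g$, the number of pivots in Step 1, summed over all $2^n$ occurrences, is at most the total number of sign changes of the $n2^n$ functions $\hat v_i^S$ during that step. The same holds for Step 2.

*Proof:* Suppose occurrence $\sigma$ leaves basis $S$ at some parameter value. A coordinate of $\hat v^S$ changes sign there. Just before that value $S$ is strictly feasible, so by (3.1) $\sigma$ is the sign vector of $\hat v^S$. The basis and the parameter value therefore determine $\sigma$, and no sign change is charged twice. ⊠

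To count sign changes we estimate spherical lengths.

**Lemma 3.2.** Let $u=u_1+u_2$, where $u_1$ and $u_2$ are nowhere zero and lie in fixed orthogonal subspaces. If $|u_2|/|u_1|$ is monotone, then

$$\operatorname{len}(u)\le\operatorname{len}(u_1)+\operatorname{len}(u_2)+\pi/2 .$$

*Proof:* Write $u/|u|=\cos\psi\cdot u_1/|u_1|+\sin\psi\cdot u_2/|u_2|$, where $\psi$ is monotone with values in $(0,\pi/2)$. Differentiate and apply the triangle inequality. ⊠

**Lemma 3.3.** Let $W$ be skew-symmetric, let $a\ne0$, and let $u(\theta)=(W+\theta I)^{-1}a$ for $0<\theta<\infty$. Then $|u|$ is decreasing and

$$\operatorname{len}(u)\le\tfrac12\ell(W)+2+\pi/2 .$$

*Proof:* The eigenspaces of $W^TW=-W^2$ are orthogonal and invariant under $W$. For $f$ in the eigenspace of $s^2$ we have $|Wf|=s|f|$ and $f^TWf=0$, so

$$|(W\pm\theta I)f|^2=(s^2+\theta^2)|f|^2 .$$

If $a_s$ is the component of $a$ in that eigenspace, then

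$$|u|^2=\sum_s\frac{|a_s|^2}{s^2+\theta^2},\tag{3.2}$$

which is decreasing.

The speed of $u/|u|$ with respect to $\ln\theta$ is $\omega=\min_\alpha|\theta u'+\alpha u|/|u|$. We have

$$\theta u'=-\theta(W+\theta I)^{-1}u,$$

$$\theta u'+u=W(W+\theta I)^{-1}u,$$

$$\theta u'+\tfrac12u=\tfrac12(W-\theta I)(W+\theta I)^{-1}u .$$

These identities give, in turn:

(a) $\omega\le\theta/s_+$, if $a_s=0$ for all $s<s_+$;

(b) $\omega\le s_-/\theta$, if $a_s=0$ for all $s>s_-$;

(c) $\omega\le1/2$, always.

If $W=0$ the length is zero. Otherwise cut $(0,\infty)$ at the non-zero singular values $s_1\ge\dots\ge s_r$. By (b), the interval $[s_1,\infty)$ contributes at most 1.

Consider an interval $[s_-,s_+]$ between consecutive distinct singular values. Split $u=u_-+u_+$ according to whether $s\le s_-$ or $s\ge s_+$. By (b) and (a), each non-zero part has length at most 1 on this interval. By (3.2), $(s_+^2+\theta^2)|u_+|^2$ is non-decreasing and $(s_+^2+\theta^2)|u_-|^2$ is non-increasing. Lemma 3.2 therefore bounds the contribution by $2+\pi/2<4$. By (c), the contribution is also at most $\frac12\ln(s_+/s_-)$. Together these intervals contribute at most $\frac12\ell(W)$.

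On $(0,s_r]$ use the same splitting with $s_-=0$. Now $u_-$ has constant direction or is zero, so the contribution is at most $1+\pi/2$. ⊠

We can now prove the main result.

**Theorem 3.1.** For all base data $\hat A,\hat b,\hat c$,

$$E(N)\le n\left(3+\frac{\bar\ell(\hat A)}{2\pi}\right),$$

where the expectation is over $\sigma$ and $g$.

*Proof:* Step 0 takes $n/2$ pivots on average.

For Step 1, fix a basis $S$ with rows $R$ and columns $J$, and put $W=\hat M_{SS}^T$. Its non-zero singular values are those of $\hat A_{RJ}$, each taken twice, so $\ell(W)=\ell(\hat A_{RJ})$. Let $e_i$ denote a unit vector. By (1.1),

$$\hat v_i^S(\theta,\hat g)=\begin{cases}-\big((W+\theta I)^{-1}e_i\big)^T\hat g_S,& i\in S,\\[2pt] \hat g_i-\big((W+\theta I)^{-1}\hat M_{iS}^T\big)^T\hat g_S,& i\notin S.\end{cases}$$

In the first case Lemma 3.3 applies to the coefficient vector of $\hat g$. In the second case the coefficient vector is constant, or is the orthogonal sum of a constant vector and a curve of decreasing norm as in Lemma 3.3. Then Lemma 3.2 applies as well.

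In both cases the length is at most $\frac12\ell(\hat A_{RJ})+2+\pi$. By Theorem 2.2 and Lemma 3.1, the expected number of pivots in Step 1 is at most

$$2^{-n}\sum_{R,J}\frac n\pi\left(\tfrac12\ell(\hat A_{RJ})+2+\pi\right)=n\left(\frac{\bar\ell(\hat A)}{2\pi}+\frac2\pi+1\right).$$

In Step 2 each $\hat v_i^S$ is affine in $\lambda$. It changes sign at most once, and only if $\hat v_i^S(\varepsilon,\hat g)$ and $\hat v_i^S(\varepsilon,\hat q)$ have opposite signs. Since $\hat g$ and $-\hat g$ have the same law, this has probability at most $1/2$. By Lemma 3.1, Step 2 takes at most $n/2$ pivots on average.

Adding the three steps and using $2+2/\pi<3$ proves the theorem. ⊠

In the following corollaries $\hat b$ and $\hat c$ are arbitrary.

**Corollary 1.** If $\hat A$ is integer and all its subdeterminants are at most $\Delta\geq1$ in absolute value, then $E(N)\le n(3+\pi^{-1}\ln n\Delta)$.

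*Proof:* A submatrix $B$ of rank $r\geq1$ has $s_1\le n\Delta$. It contains a non-singular $r\times r$ matrix $C$, and the entries of $C^{-1}$ are at most $\Delta$ in absolute value. So $s_r(B)\ge s_r(C)\ge1/(n\Delta)$ and $\ell(B)\le2\ln n\Delta$. ⊠

**Corollary 2.** Suppose the entries of $\hat A$ are independent, with densities at most $\phi$ and second moments at most 1. Then $E(\bar\ell)\le1+\ln(2\phi n^3)$, and so $E(N)=O(n\log n\phi)$.

*Proof:* Let $B$ be a submatrix with smaller dimension $k\geq1$, and let $C$ be a fixed $k\times k$ submatrix of $B$. If $s_k(C)\le t$, some column of $C$ is within $t\sqrt k$ of the span of the others.

Condition on those other columns. A unit normal to their span has a coordinate of size at least $1/\sqrt k$, so its inner product with the remaining column has density at most $\phi\sqrt k$. Summing over the columns,

$$\Pr[s_k(B)\le t]\le\Pr[s_k(C)\le t]\le2\phi k^2t .$$

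Hence $E\ln(1/s_k(B))\le1+\ln(2\phi k^2)$. By Jensen's inequality, $E\ln s_1(B)\le\ln n$. ⊠

**Corollary 3.** If $\hat A$ is standard Gaussian, then $E(N)\le\frac1{4\pi}n\ln n+O(n)$. If also $|m-d|\ge\delta n$ for a fixed $\delta>0$, then $E(N)=O(n)$.

*Proof:* Chen and Dongarra [6] proved that a $k\times l$ Gaussian matrix with $2\le k\le l$ satisfies

$$E\ln(s_1/s_k)<\ln\frac{l}{l-k+1}+2.258 .$$

So $E(\bar\ell)\le E\ln\frac n{1+|X|}+2.258$, where $X=|R|-|J|$ for uniformly random $R$ and $J$.

The variable $X+d$ is binomial with parameters $n$ and $1/2$, so each value has probability $O(n^{-1/2})$. Thus $\Pr[1+|X|\le t\sqrt n]=O(t)$, which gives $E(\bar\ell)\le\frac12\ln n+O(1)$. In the second case Chebyshev's inequality gives $|X|\ge\delta n/4$ except with probability $O(1/n)$, so $E(\bar\ell)=O(1)$. ⊠

**Corollary 4.** If $\hat A$ is integer with entries at most $H\geq1$ in absolute value, then $E(N)\le n(3+\sqrt{\mu\ln nH})$.

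*Proof:* Let $B$ be a submatrix of rank $r\geq1$. Then $(s_1\cdots s_r)^2$ is the sum of the squares of its $r\times r$ minors, so it is at least 1. Since $s_1\le nH$, we get $\sum_k\ln(s_1/s_k)\le T$, where $T=\mu\ln nH$.

Put $j=\lfloor\sqrt{T/8}\rfloor$. If $j<r$, then $\ln(s_1/s_{r-j})\le T/(j+1)$, and

$$\ell(B)\le \frac T{j+1}+8j\le2\sqrt{8T}<2\pi\sqrt T .$$

If $j\ge r$, the same bound follows from $\ell(B)\le8r$. ⊠

The factor $n$ in these bounds cannot be reduced in general. Take full data with $m=d$, and let $k=\lfloor d/10\rfloor$. Each Simplex basis is optimal with probability $2^{-n}$. So an optimal solution with at most $k$ non-zero entries exists with probability at most $4^{-d}\sum_{j\le k}\binom dj^2$. By Theorem 2.3, some $k$ rows of $P$ or of $D$ form an infeasible program with probability at most

$$2\binom dk2^{-d-k}\sum_{i<k}\binom{d+k}i .$$

Both bounds are exponentially small in $d$. Hence any method that starts at $z=0$, introduces a bounded number of variables per pivot, and exhibits a solution or a certificate needs $\Omega(n)$ pivots on average.

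## 4. Bounds in Terms of the Smaller Dimension

In this section the data are full and $d\le m$. If $m<d$, we apply the same procedure to $D$. By Theorem 2.3, infeasibility of $D$ then means that $P$ is unbounded.

Choose an integer $h_0\ge50d$. For $k=0,1,\dots$, run the method afresh on the first $m_k=\min(m,2^kh_0)$ rows. Stop when a run finds its primal program infeasible or has used all the rows. We call this the *doubling variant*.

**Lemma 4.1.** The expected total number of pivots in the runs after the first is less than 1.

*Proof:* Whether a run takes place is correlated with its length, so we bound its length in the worst case.

Consider a run with $h$ rows. Every basis visited in Steps 1 and 2 is strictly feasible for some $\theta>0$ and some $p=(1-\lambda)g+\lambda q$. At that solution, $(Ax)_i-p_{d+i}$ is positive for $i\in R$ and negative for $i\notin R$. So $R$ is determined by a cell of an arrangement of at most $h$ hyperplanes in the space of $(x,\lambda)$. At most $2^d\sum_{i\le d+1}\binom hi$ different bases can therefore be visited.

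Each basic value has at most $h+d$ zeros in Step 1, by Cramer's rule, and at most one in Step 2. Including Step 0, the run takes at most

$$2^{d+1}(h+d+1)^2\sum_{i\le d+1}\binom hi$$

pivots.

Suppose the preceding run had $t$ rows. Then $t\ge50d$ and $h\le2t$, so this number is at most $32t^2\,2^d(3t/d)^{2d}$. By Theorem 2.3, the run takes place with probability at most $2^{-t}(3t/d)^d$. Since $2(3s)^3\le2^{s/2}$ for $s\ge50$, the product is at most $32t^22^{-t/2}$. Its sum over $t=h_0,2h_0,\dots$ is less than 1. ⊠

Combining Lemma 4.1 with Theorem 3.1 gives the following.

**Theorem 4.1.** Let $h_0=50d$, and let $\hat A^0$ consist of the first $m_0$ rows of $\hat A$. For full data, the expected number of pivots of the doubling variant is at most

$$51\mu\left(3+\frac{\bar\ell(\hat A^0)}{2\pi}\right)+1 .$$

**Corollary 1.** For full data the bound is always $O(\mu^2)$. It is $O(\mu\log\mu\phi)$ under the assumptions of Corollary 2 to Theorem 3.1. It is $O(\mu)$ for standard Gaussian matrices with $m/d$ bounded away from 1.

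When there are enough rows, scaling removes the dependence on conditioning.

**Theorem 4.2.** Let the data be full and let $m\ge h_0=\lceil50d\ln3d\rceil$. Then the inequalities of the first run can be scaled, and its initial basis changed, in a way depending only on $\hat A$, so that the doubling variant takes $O(d\log^2d)$ pivots on average.

*Proof:* Put $n_0=h_0+d$. With $\xi_j=\sigma_jx_j$, the constraints of the first run are $\sigma_it_i(\xi)\ge0$ for $i\le n_0$, where the affine functions $t_i$ do not depend on $\sigma$. Any $d$ of their linear parts are linearly independent.

Forster's theorem [12, Theorem 4.1] says that such vectors can be turned, by an invertible linear map and positive scalings, into unit vectors $f_i$ with

$$\sum_if_if_i^T=\frac{n_0}d\,I .$$

Make these changes. Choose a set $F$ of $d$ indices maximizing $|\det(f_j)_{j\in F}|$, and write

$$t_i=\tilde b_i-\sum_{j\in F}\tilde A_{ij}t_j\qquad(i\notin F).$$

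This takes at most $d$ ordinary pivots, and $|\tilde A_{ij}|\le1$ by Cramer's rule. The program is now a uniformly random occurrence with base matrix $\tilde A$.

The scalings and $F$ can be selected without knowing $\sigma$. Indeed, all occurrences give the same matrix once the signs are normalized to make its first row and column positive.

Let $R\subset F^c$ and $J\subset F$ be uniformly random. Then $U=R\cup(F\setminus J)$ is a uniformly random subset of the $n_0$ indices. The matrix Chernoff inequality [20] states that a sum of independent $d\times d$ matrices between $0$ and $I$, with mean $\nu I$, has an eigenvalue at most $\nu/2$ with probability at most $d\exp(-\nu/8)$. Hence

$$\sum_{i\in U}f_if_i^T\succeq\frac{n_0}{4d}\,I\tag{4.1}$$

except with probability at most $d\exp(-n_0/16d)\le1/(8d)$.

Given $x\in\mathbb R^J$, choose $\xi$ with $f_j^T\xi=x_j$ on $J$ and $f_j^T\xi=0$ on $F\setminus J$. Under (4.1),

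$$|\tilde A_{RJ}x|^2=\sum_{i\in U}(f_i^T\xi)^2\ge\frac{n_0}{4d}|\xi|^2\ge\frac14|x|^2 .$$

Since $\|\tilde A\|\le\sqrt{h_0d}$, this gives $\ell(\tilde A_{RJ})\le\ln(2\sqrt{h_0d})$. When (4.1) fails we use $\ell\le8d$. Thus $\bar\ell(\tilde A)\le1+\ln(2\sqrt{h_0d})$. Theorem 3.1 and Lemma 4.1 finish the proof. ⊠

The theorem counts pivots only. It does not include the work of finding the scalings and $F$.

## 5. The Work per Pivot

The ratio test of Step 1 compares real roots of polynomials of degree at most $n$. This can be done exactly with polynomially many arithmetic operations [9, chapter 10], as can the symbolic calculations of Step 2. If $\varepsilon$ is given a numerical value, no roots are needed, and the work per pivot is close to the $O(n^2)$ of a Simplex pivot.

**Theorem 5.1.** Let $\|\hat A\|\le1$, and let $\varepsilon<1$ be a power of 2. Given Gaussian samples, the exact solution of $L(\varepsilon,q)$ can be computed with an expected number of arithmetic operations and comparisons that is $O(n^2\log^2(n/\varepsilon))$ times the bound of Theorem 3.1.

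*Proof:* Let $\tau_0\in[8n^2,16n^2)$ be a power of 2. Redraw $g$ until $\min_i|g_i|>|g|/\tau_0$. By (1.1), the basis of Step 0 is then feasible at $\tau_0$. The condition has probability at least $1/2$, so imposing it at most doubles the expected work. We therefore estimate the work for an unconditioned $g$, supposing that the feasible basis at $\tau_0$ is given.

*The procedure.* Treat in turn the intervals $[\tau/2,\tau]$ for $\tau=\tau_0,\tau_0/2,\dots,2\varepsilon$. On each one compute $Z=(M_{SS}+\tau I)^{-1}$ in $O(n^3)$ operations, and update it in $O(n^2)$ operations per pivot. On this interval

$$(M_{SS}+\theta I)^{-1}=\sum_{r\ge0}(\tau-\theta)^rZ^{r+1},\qquad\|Z\|\le1/\tau .$$

Thus $r$ terms give every basic value with error at most $2^{1-r}|g|/\tau$, at a cost of $O(n^2)$ per term. To find the signs, add terms until this error bound certifies them.

Suppose $S$ is feasible at the upper end of a subinterval. Test $S$ at the lower end. If exactly one value $v_i$ is negative there, test $S\triangle\{i\}$ as well. If neither test gives a feasible basis, bisect the subinterval and treat the halves recursively, upper half first.

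*When a bisection occurs.* Basic values have derivatives at most $|g|/\theta^2$ in absolute value. So on a subinterval of depth $h$ they vary by at most $2^{1-h}|g|/\tau$, and so do the coordinates of $z+w$ for the true solution. A bisection therefore requires two basic values of at most this size at the upper end. It also requires that the subinterval contain a pivot of Step 1.

*Probabilities.* For fixed $\theta$ and almost every $\hat g$, (3.1) makes the map from $\sigma$ to the feasible basis a bijection. That basis is thus independent of $\hat g$.

For any fixed basis, $|p|\le(2+\theta)|\hat v^S(\theta,p)|$. So the covariance of $\hat v^S(\theta,\hat g)$ is at least $(2+\theta)^{-2}I$. Also, the direction of $\hat g$ is independent of its norm, and $\Pr[|\hat g|^2\le2n]\ge1/2$. It follows that $j$ specified basic values, where $j=1$ or $2$, are all at most $\eta|g|/\tau$ in absolute value with probability $O((\eta\sqrt n/\varepsilon)^j)$.

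Take union bounds over the coordinates and over the $n$ neighbours of the current basis. For a suitable integer $h^*=O(\log(n/\varepsilon))$, a given subinterval of depth $h$ is bisected with probability at most $2^{h^*}4^{-h}$. Its tests need more than $r$ terms with probability at most $2^{h^*-r}$.

*The total.* Let $N_\tau$ be the number of pivots of Step 1 in $[\tau/2,\tau]$. The expected number of bisections at depth $h$ is at most $\min\{E(N_\tau),2^{h^*-h}\}$. Allow $2h+h^*$ terms for each test at depth $h$. The expected excess over these allowances is $O(\sum_h2^h4^{-h})=O(1)$. So the interval needs $O((h^*)^2E(N_\tau)+h^*)$ terms on average.

Now sum over the $O(\log(n/\varepsilon))$ intervals. Step 2 at the numerical value $\varepsilon$ has linear ratio tests. By the argument of Theorem 3.1, it takes at most $n/2$ pivots on average, each costing $O(n^2)$. ⊠

## 6. The Self-Dual Method with a Fixed Perturbation

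Dantzig's method follows the optimal bases of

$$P(\theta):\quad\max\ (c-\theta e)^Tx\qquad\text{s.t. } Ax\le b+\theta e,\quad x\ge0 .$$

It decreases $\theta$ from $\infty$ until $\theta=0$ or until there is no optimum. Write $V(\theta)$ for the optimal value. While one basis remains optimal, $V$ is a polynomial of degree at most 2.

**Theorem 6.1.** For every $k\ge3$ there are full base data with $d=3k$ and $m=6k+3$ on which Dantzig's Self-Dual method takes, on average, at least

$$(2^{k-2}-1)(7/8)^{3k+1}$$

pivots. For large $k$ this exceeds $2^{n/22}$.

*Proof:* There is a polytope $Q=\{u\in\mathbb R^k:Gu\le h\}$ with $2k$ inequalities and a planar projection having $2^k$ edges (Goldfarb [13]; see also [4]). Translate $Q$ into the non-negative orthant.

Rotate the plane so that no edge is parallel to an axis. After reflections, at least $2^{k-2}$ edges lie on the upper left boundary, between the leftmost and the highest vertex. Shift and scale the horizontal coordinate so that it runs from 0 to 1 along this chain. Denote the resulting projection by $(\alpha(u),f^Tu)$, with $\alpha$ affine. Then $\alpha\ge0$ on $Q$, and the piecewise linear function

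$$F(\lambda)=\max\{f^Tu:u\in Q,\ \alpha(u)\le\lambda\}$$

has at least $2^{k-2}-1$ breakpoints in $(0,1)$.

Choose $\rho>0$ with $\rho(h-Gu)\le2e$ on $Q$, and let $\delta>0$ be small. The base program has $3k$ variables $\xi_{jr}$, and we write $u_j=\xi_{j1}+\xi_{j2}+\xi_{j3}$. Its objective is $\delta^{-1}f^Tu$. Its rows are three copies of each of

$$\rho(Gu-h)_i+1\le0\quad(i=1,\dots,2k),\qquad\quad\delta\alpha(u)+1\le0 .$$

In an occurrence, each $\xi_{jr}$ has a prescribed sign. The objective of $P(\theta)$ is $\delta^{-1}f^Tu-\theta\sum|\xi_{jr}|$. Each row requires its left side, or the negative of its left side, to be at most $\theta$.

Call an occurrence *good* if each of the $3k+1$ triples of rows or columns has a member that is not reversed. This has probability $(7/8)^{3k+1}$.

Take a good occurrence and $\theta=1+\delta\lambda$ with $0\le\lambda\le1$. The unreversed rows say that

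$$Gu\le h+(\delta\lambda/\rho)e,\qquad\alpha(u)\le\lambda .$$

The reversed rows hold throughout $Q$. Every $u\in Q$ can be represented using only unreversed columns. Hence $P(\theta)$ is feasible and bounded, and by compactness

$$\delta V(1+\delta\lambda)\to F(\lambda)\qquad(\delta\to0).$$

Take small disjoint intervals in $(0,1)$ around the breakpoints of $F$. In each, choose three points to the left of the breakpoint and one to the right. No polynomial of degree at most 2 agrees with $F$ at these four points, and this is an open condition on the four values. Fix $\delta$ so small that it also holds for $V(1+\delta\lambda)$, in every interval and every good occurrence.

It remains to make the data full. Since $P(1)$ and its dual are feasible, for $\theta>1$ there are $x,y\ge0$ with $Ax<b+\theta e$ and $A^Ty>c-\theta e$. Mixing these with an optimal pair gives nearly optimal solutions that stay feasible under small changes of the data. By weak duality, $V(\theta)$ is finite near these data and continuous at them. Full data are dense, so we can pass to full data and keep all the four-point conditions.

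If $P(\theta)$ has an optimum, so does $P(\theta')$ for every $\theta'>\theta$. In a good occurrence the method therefore passes through all the chosen points, and it must pivot at least once in each interval. Finally, $n=9k+3$ and $\frac19\log_2\big(2(7/8)^3\big)>\frac1{22}$. ⊠

By scaling rows and columns, the theorem extends to any $b'>0$ and $c'<0$ fixed before the base data. It does not conflict with [3, 19], where the lexicographic parameter is small relative to the data.

## 7. Concluding Remarks

(a) We have not proved a near-linear bound for arbitrary real data with $m$ and $d$ comparable. If typical submatrices have singular values of order $\mu$ different magnitudes, Theorem 3.1 gives only a quadratic bound. Lemma 3.1 applies equally to other positive definite deformations that commute with the sign changes, and one adapted to $\hat A$ might do better.

(b) Our expectations are over all occurrences. When $m$ and $d$ are far apart, most of these are infeasible or unbounded, and section 4 relies on that fact. For full data with $m=d$, an optimum exists with probability $\binom nd2^{-n}\ge1/\sqrt{2n}$ [1, Theorem 6.1]. Conditioning on it therefore multiplies our bounds by at most $\sqrt{2n}$.

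(c) The bases of our method may have unequal numbers of rows and columns. Whether a rule that uses only Simplex bases and linear ratio tests can match Theorem 3.1 is not settled here. Nor does the count in Lemma 3.1 bound the variance.
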